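# Asymptotic properties of sequential stochastic EM algorithms with a bounded number of re-imputations per observation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how often a sequential Stochastic EM algorithm must revise its past imputations. The model is a regular finite mixture whose likelihood may have many local maxima, and $b$ past labels are redrawn for each new observation. For the Bayesian form of the algorithm, we prove that the law of the whole label vector approaches the exact posterior in total variation as $b\to\infty$, uniformly in the sample size and without any initial estimate. After a finite burn-in the error is of order $b^{-1/2}$, and no preassigned order of revision does better. We then find the best rate of estimation for each $b$. When the largest fraction of missing information $r$ exceeds $1/2$, the rate $n^{-1/2}$ is attainable above the budget $b^*=(2r-1)^2/\{4r(1-r)\}$ and unattainable below it.

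**Keywords:** *Stochastic EM; Sequential Algorithms; Gibbs Sampling; Mixtures; Missing Information; Asymptotic Efficiency.*

## 1 Introduction

This article is concerned with the cost of keeping the missing labels of a mixture correctly imputed while observations keep arriving.

The SEM algorithm of Celeux and Diebolt (1985) alternates between drawing the missing data and estimating the parameter from the completed sample. Nielsen (2000) gives its asymptotic theory for a fixed batch of data. Diebolt and Celeux (1992) studied two sequential versions, for the proportion in a mixture of two known densities. Let $r$ denote the fraction of missing information.

The *one-step* version never revises a label. Its asymptotic relative efficiency (ARE) is $(1-2r)/(1-r)$ for $r<1/2$ and zero otherwise (Silverman, 1980). The *global* version redraws every label at every arrival. Its ARE is positive, but $n$ observations cost about $n^2/2$ draws. Diebolt and Celeux noted that both versions can be read as Bayesian samplers. They expected similar results in general models, where their argument required the EM operator to have a single fixed point.

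Between these extremes lie the algorithms that redraw $b$ past labels per observation. They raise three problems.

1. Can a bounded $b$ keep the labels close to their posterior law for ever, even when the likelihood has several local maxima?
2. How large must $b$ be for a given accuracy?
3. Which $b$ restores the rate $n^{-1/2}$, and what is the best rate for smaller $b$?

Such algorithms are in use. Canini, Shi and Griffiths (2009) call them incremental Gibbs samplers. They are related to incremental EM (Neal and Hinton, 1998) and to the rejuvenation of particle filters (Gilks and Berzuini, 2001). Obermeyer, Glidden and Jonas (2014) observed that a growing sample acts as an annealing schedule, and analyzed simple examples.

The guarantees known to us concern other situations. Marthi et al. (2002) obtain a bounded cost per observation for state-space models that forget their past, which a static parameter does not do. Yang and Dunson (2013) assume ergodicity bounds on the successive kernels. Lee, Mangoubi and Vishnoi (2019) obtain a polylogarithmic cost for log-concave posteriors. Ascolani and Zanella (2024) bound the mixing time of batch Gibbs samplers from a warm start. For mixtures, batch Gibbs samplers are prone to trapping (Celeux, Hurn and Robert, 2000), and particle filters that resample at each step without revising labels degenerate (Chopin et al., 2010; Kantas et al., 2015).

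Section 2 describes the model and the algorithms, and reduces them to a perturbed recursion with delays. Section 3 contains the main result, Theorem 1, which answers Problems 1 and 2. It assumes neither concavity nor a mixing rate. Section 4 answers Problem 3 in Theorem 2, which contains Silverman's formula as the case $b=0$. The technical lemmas of Section 2 are proved in the Appendix.

## 2 Preliminary results

### 2.1 The mixture problem

Each observation $x\in\mathbb R^q$ has a missing label $z\in\{1,\dots,K\}$. The complete data follow a minimal exponential family with open natural parameter space,
$$g(x,z;\theta)=g_0(x,z)\exp\{\theta\cdot S(x,z)-\psi(\theta)\}.\tag{2.1}$$
We index it by the mean $s=\nabla\psi(\theta)$, so that the complete-data maximum likelihood estimate is the average of $S$. Write $h_s(x)$ for the observed density and $k_s(z|x)$ for the conditional law of the label.

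The observations $x_1,x_2,\dots$ are i.i.d. from $h_{s^*}$. The prior is a probability with a positive $C^2$ density. Given $x_1,\dots,x_n$, the posterior of $s$ is $\pi_n$ and that of $(z_1,\dots,z_n)$ is $\Pi_n$. Let $J_c$ and $J_{obs}$ be the complete and observed Fisher information at $s^*$. We use the following assumptions.

**(H1)** $\Lambda(x)=1+\max_z|S(x,z)|$ has finite moments of all orders under $h_{s^*}$.

**(H2)** $J_{obs}$ is nonsingular.

**(H3)** A group $G$ of permutations of the labels, possibly trivial, preserves the family and the prior. The images of $s^*$ under $G$ are distinct, and $h_s$ can converge weakly to $h_{s^*}$ only if $s$ approaches the set of these images.

**Lemma 2.1** *(H1)–(H3) hold for mixtures of linearly independent known densities with positive true weights. They also hold for mixtures of $K$ Poisson laws, or of $K$ multivariate normal laws with all parameters unknown, if the true weights are positive, the true components are distinct and the prior is exchangeable.*

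An affine change of $S$ alters none of the algorithms below. We use one to arrange that $s^*=0$ and $J_c=I$. Put
$$\bar S(x,s)=\sum_zS(x,z)k_s(z|x),\qquad T(s)=E\,\bar S(x_1,s).$$
Thus $T$ is the population EM operator, $T(0)=0$, and
$$R=T'(0)=E\,\mathrm{Cov}(S\,|\,x_1)=I-J_{obs}.$$
The symmetric matrix $R$ is the fraction of missing information. Its largest eigenvalue $r$ lies in $[0,1)$.

Fix $r_1\in(r,1)$ and $\delta\in(0,1)$ such that the ball $|s|\le3\delta$ consists of parameter values and $\|T'\|\le r_1$ on it. On this ball, the first two derivatives of $\bar S(x,\cdot)$ are $O(\Lambda(x)^3)$, and
$$k_s(z|x)=k_{s'}(z|x)\exp\{O(\Lambda(x)|s-s'|)\}.\tag{2.2}$$

### 2.2 The sequential algorithms

A *schedule* is a nonrandom sequence of positive integers $I_1,I_2,\dots$ such that $N_m=\max_{j\le m}I_j$ increases from $N_0=0$ to infinity by steps of at most one. Operation $m$ draws the label of observation $I_m$. It is an *arrival* if $N_m>N_{m-1}$ and a *redraw* otherwise. The *budget* of the schedule is
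$$b=\limsup_{m\to\infty}m/N_m-1 .$$

Let $s_m$ be the average of $S(x_i,z_i)$ over $i\le N_m$ after operation $m$. We consider two rules for this operation.

* **SEM rule.** Draw the label from $k_{s_{m-1}}(\cdot|x_{I_m})$. If $m=1$ or $s_{m-1}$ is not a parameter value, use a fixed parameter value instead.
* **Bayes rule.** Draw the label from its conditional law under $\Pi_{N_m}$, given the other current labels.

The cost of an operation does not grow with the sample size, provided that the Bayes rule uses a conjugate prior. Just before the arrival of $x_{n+1}$, the value of $s_m$ is denoted by $\hat s_n$, and the law of the labels given the data by $q_n$.

In a *queue run*, each redraw concerns the label that has waited longest, and every label goes to the back of the queue when it is drawn. The *queue schedule* with budget $b\ge0$ is the queue run with $N_m=\lceil m/(1+b)\rceil$. With $b=0$ and the SEM rule, it is the one-step sequential SEM algorithm.

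**Lemma 2.2** *Let $N=N_m$ be large, $|s_{m-1}|\le\delta$ and $\Lambda(x_{I_m})\le N^{1/10}$. Under either rule, operation $m$ draws $z$ with probability $k_{s_{m-1}}(z|x_{I_m})\{1+O(N^{-3/4})\}$.*

### 2.3 A recursion with delays

We perform operation $j$ by applying the inverse distribution function of the label to a uniform variable $U_j$. The $U_j$ are independent of each other and of the data. Let $S_j$ be the resulting value of $S$. Let $S_j^*$ be the value obtained from the same $U_j$ and the law $k_{s^*}(\cdot|x_{I_j})$. Over operations that concern distinct observations, the $S_j^*$ are i.i.d. and centered.

Let $\mathcal J_m$ be the set of the $N_m$ operations whose draws are still in use at time $m$. Then
$$s_m=N_m^{-1}\sum_{j\in\mathcal J_m}S_j .$$
In a queue run, $\mathcal J_m$ consists of the last $N_m$ operations.

An event holds *with overwhelming probability* (w.o.p.) in $N$ if, for every $a$, it fails with probability $O(N^{-a})$. Probabilities refer to the data and the draws together. By (H1) and Rosenthal's inequality, for each $\epsilon>0$ we have w.o.p.
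$$\max_{i\le N}\Lambda(x_i)\le N^\epsilon,\qquad\sum_{i\le N}\Lambda(x_i)^2\le CN,\qquad\Big|\sum_{j\in\mathcal J}S_j^*\Big|\le N^{1/2+\epsilon}.\tag{2.3}$$
Here $\mathcal J$ is any given set of at most $N$ operations on distinct observations.

The next lemma replaces $S_j$ by $S_j^*+T(s_{j-1})$, although $s_{j-1}$ depends on the observation being relabelled.

**Lemma 2.3** *Fix $L\ge1$ and $\epsilon>0$. Let $A$ be an interval of at most $LN$ operations during which the sample size stays in $[N/L,LN]$. Let $\mathcal J\subset A$ be a nonrandom set of operations on distinct observations. Then w.o.p. in $N$,*
$$\Big|\sum_{j\in\mathcal J}\{S_j-S_j^*-T(s_{j-1})\}\Big|\le N^\epsilon(N\rho)^{1/2}\tag{2.4}$$
*for every $\rho\in[N^{-1/2},\delta]$ such that $\max_{j\in A}|s_{j-1}|\le\rho$. This holds uniformly in the schedule and in the initial labels, which may depend on all the data.*

*The same holds with $T(s_{j-1}+f)$ if the labels are drawn from $k_{s_{j-1}+f}$ whenever $|s_{j-1}|\le\delta$, where $f$ is fixed and $|f|\le LN^{-1/2}$.*

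## 3 Main results

### 3.1 Theorem 1

Let $\|\cdot\|$ denote total variation distance, with values in $[0,1]$, and put
$$D_n=E\,\|q_n-\Pi_n\| .$$

**Theorem 1** *Suppose that (H1)–(H3) hold. There are constants $c,C>0$, independent of $b$, with the following properties.*

*(i) For the Bayes rule and the queue schedule with integer budget $b$,*
$$\lim_{b\to\infty}\ \sup_{n\ge1}D_n=0 .$$

*(ii) For each integer $b\ge1$, inserting finitely many extra redraws in this schedule gives*
$$\sup_{n\ge1}D_n\le Cb^{-1/2}.$$

*(iii) If $r>0$, every schedule with budget at most $b$ satisfies*
$$\limsup_{n\to\infty}D_n\ge c\,(1+b)^{-1/2}.$$
*This holds for any rule of drawing that uses only the observations already received.*

**Remark 3.1** The distance concerns all $n$ labels jointly. If $s$ is then drawn from the complete-data posterior, the same bounds hold for the joint law of the parameter and the labels. A single unweighted chain, at bounded cost per observation, therefore samples the posterior to any prescribed accuracy at every sample size.

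**Remark 3.2** The EM operator may have any number of stable fixed points. The chain finds the right mode while the sample is small and then keeps to it. The budget needed for this depends on the model and may be very large, and we prove no rate in (i). Assertion (ii) shows that this cost need be paid only once.

### 3.2 Proof of Theorem 1

Part I is local. Step 1 shows that a queue run started near $s^*$ stays there. Steps 2 and 3 compare it with a run at fixed sample size. Part II locates the posterior (Step 4), treats the early stages (Step 5) and proves the lower bound (Step 6). Constants do not depend on $b$ or on the queue order.

**PART I**

A queue run from $n_1$ labels is *$b$-slow* if successive arrivals are separated by at least $b$ redraws, and at most $N^3$ operations take place at each sample size $N$. A *sweep* lasts until all the labels present at its start have been redrawn.

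A queue of $n$ labels is *balanced* if the sum of $S(x_i,z_i)$ over each of its terminal segments has norm at most $\delta_1n$, where $\delta_1=(1-r_1)\delta/2$. Put $\ell(n)=\lceil\log^2n\rceil$. Let $b_0$ be a large constant with $r_1^{1/2}(1+2/b_0)<1$. We may assume throughout that $n_1$ is large.

**Step 1.** We first prove stability.

**Lemma 3.1** *Consider a $b$-slow run from $n_1$ labels, with $b\ge b_0$. There are variables $Z_m\ge0$ with $EZ_m\le CN_m^{-1/2}$ such that the following holds w.o.p. in $n_1$. If the initial queue is balanced, then at every time $m$ after the first $\ell(n_1)/2$ sweeps:*

*(a) $\max\{|s_j|:m-N_m\le j\le m\}\le\min(Z_m,N_m^{-2/5})$;*

*(b) the sum in (2.4) over any subinterval of $\mathcal J_m$ has norm at most $N_m^{1/3}$;*

*(c) the queue is balanced.*

*Proof.* Take $\epsilon=1/30$. By a union bound, (2.3) and (2.4) hold w.o.p. for all $m$ and all intervals of operations in $\mathcal J_m$. Surviving initial labels contribute at most $\delta_1$ to $|s_m|$. Induction on $m$ therefore gives $|s_m|\le r_1\delta+\delta_1+o(1)\le\delta$.

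Let $\nu_k$ be the sample size at the end of sweep $k$, so that $\nu_k\le(1+2/b_0)\nu_{k-1}$. Let $\rho_k$ be the maximum of $|s_m|$ over sweep $k$, its starting time included. For $k\ge2$, let $\Xi_k$ be the corresponding maximum of $|N_m^{-1}\sum_{\mathcal J_m}S_j^*|$. The set $\mathcal J_m$ is a final part of sweep $k-1$ followed by an initial part of sweep $k$. Doob's inequality thus gives $E\Xi_k\le C\nu_k^{-1/2}$.

By (2.4), $\rho_k\le r_1\max(\rho_{k-1},\rho_k)+\Xi_k+e_k$ with $e_k\le C\nu_k^{\epsilon-1/2}$. Hence
$$\rho_k\le r_1\rho_{k-1}+(\Xi_k+e_k)/(1-r_1).\tag{3.1}$$
For $k\ge\ell(n_1)/8$ we have $r_1^{k/2}\le1/\nu_k$, and (3.1) gives $\rho_k\le C\nu_k^{\epsilon-1/2}$. Inserting this bound in (2.4) proves (b), and improves $e_k$ to $C\nu_k^{-2/3}$ in the following sweeps.

A second use of (3.1) now gives, for $k\ge\ell(n_1)/3$,
$$\rho_k\le C\sum_{i=2}^kr_1^{k-i}\,\Xi_i+C\nu_k^{-2/3}.$$
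The right side has mean $O(\nu_k^{-1/2})$, which proves (a). By (a), (b) and (2.3), all terminal sums are $o(N_m)$, which proves (c). □

**Step 2.** The next lemma is the core of the proof.

**Lemma 3.2** *Let $b_0\le b\le n_1^2$. Let $A$ be a $b$-slow run from $n_1$ labels. Stop it at a fixed time, after at least $\ell(n_1)$ sweeps, when it holds $n$ labels. Let $B$ consist of $\ell(n)$ sweeps through these $n$ observations, in the final queue order of $A$. Let $q^A,q^B$ be the laws of the final labels given the data.*

*(a) If $u$ is the probability that one of the two initial queues is not balanced, then*
$$E\|q^A-q^B\|\le C(u+b^{-1/2}+n_1^{-1/6}).$$

*(b) For a given queue order, the data have the following property w.o.p. in $n$. From any two balanced queues, $\ell(n)$ sweeps without arrivals lead to laws at distance at most $1/2$, and each law gives mass at least $1-n^{-3}$ to balanced queues.*

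*Proof.* Place the $n$ observations on a circle in the final queue order of $A$. A queue never changes the cyclic order of its members, and an arrival is inserted at the current position. So $A$ goes round this circle, skipping the observations that have not yet arrived, while $B$ goes round it without skipping.

Number the rounds backwards, round $0$ being the last. Let $k_0$ be the least integer with $r_1^{k_0}\le1/b$. In round $k$, the run $A$ skips $a_k\le k(n/b+1)$ positions, and $a_k\le n/2$ for $k\le k_0+1$. Since $k_0=O(\log n_1)$, Lemma 3.1 covers rounds $k_0+1,\dots,0$ of both runs. Let $\mathcal G$ be the event that (2.3) holds and that its conclusions hold for both runs. Then $P(\mathcal G^c)\le u+O(n_1^{-a})$ for every $a$.

In rounds $k_0+1,\dots,1$, use the same $U_j$ in both runs at the positions that $A$ does not skip. Let $F$ be a stretch of at most $n$ consecutive positions in these rounds, and let $F_0\subset F$ be the skipped ones. On $\mathcal G$,
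$$\sum_FS_j^B-\sum_{F\setminus F_0}S_j^A=\sum_{F\setminus F_0}\{T(s^B_{j-1})-T(s^A_{j-1})\}+\sum_{F_0}\{S_j^*+T(s^B_{j-1})\}+O(n^{1/3}).\tag{3.2}$$
When $F$ has length $n$, the left side equals $ns^B-Ns^A$, where $N$ is the current sample size of $A$.

Let $d_k$ be the maximum of $|s^A-s^B|$ over round $k$, its starting time included. Over rounds $k+1$ and $k$, let $W_k$ be the maximum of $|\sum_{F_0}S_j^*|$, and let $\sigma_k$ be the maximum of $|s^A|+|s^B|$. Then (3.2) gives, for $1\le k\le k_0$,
$$d_k\le r_1\max(d_k,d_{k+1})+Y_k,\qquad Y_k=n^{-1}(W_k+2a_{k+1}\sigma_k)+Cn^{-2/3}.$$
Doob's inequality gives $EW_k\le Ca_{k+1}^{1/2}$, and Lemma 3.1(a) gives $E(\sigma_k;\mathcal G)\le Cn^{-1/2}$. Therefore
$$E(Y_k;\mathcal G)\le C(k+1)^{1/2}\{(bn)^{-1/2}+n^{-2/3}\}.$$

Let $n\Delta$ be the largest norm of (3.2) over the terminal segments $F$ of round $1$. Iterating as in (3.1), we obtain
$$\Delta\le d_1+Y_1\le C\sum_{k=1}^{k_0}r_1^kY_k+\sigma_{k_0}/b .$$
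Hence
$$E(n^{1/2}\Delta;\mathcal G)\le C(b^{-1/2}+n^{-1/6}).\tag{3.3}$$
If there are no arrivals, we may take $b=n^2$, and then $\Delta\le Cn^{-2/3}$ on $\mathcal G$.

**Step 3.** The last round converts closeness of the sums into closeness in total variation. This follows the idea of one-shot coupling (Roberts and Rosenthal, 2002).

Condition on the data and on both queues at the start of round $0$. Let $\mu^A,\mu^B$ be the laws of the $n$ labels drawn in that round. If the labels drawn so far in the round are given the same values in both runs, then
$$|s^A-s^B|\le\Delta+(a_1/n)|s^A| .$$
Let $\tau$ be the first position before which $|s^A|>\min\{(b/n)^{1/2},n^{-2/5}\}$. Suppose that the data satisfy (2.3) and that $\Delta\le n^{-1/2}$. Before $\tau$, Lemma 2.2 and (2.2) show that the ratio of the two conditional laws of the next label is
$$1+O\big(\Lambda(x_i)\{\Delta+(bn)^{-1/2}\}+n^{-3/4}\big).$$
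Their Kullback–Leibler divergence is at most a constant times the square of this error.

Let $\mu'$ follow the conditional laws of $\mu^A$ before $\tau$, and those of $\mu^B$ from $\tau$ on. Then $\|\mu^A-\mu'\|\le\mu^A(\tau\le n)$. By the chain rule, the divergence of $\mu'$ from $\mu^B$ is at most $C(n\Delta^2+b^{-1}+n^{-1/2})$. Pinsker's inequality gives
$$\|\mu^A-\mu^B\|\le C(n^{1/2}\Delta+b^{-1/2}+n^{-1/4})+\mu^A(\tau\le n).\tag{3.4}$$
This bound is trivially true when $\Delta>n^{-1/2}$.

By Lemma 3.1(a) and Markov's inequality, $P(\tau\le n,\mathcal G)\le Cb^{-1/2}$. With (3.3) and (3.4), this proves (a).

For (b), choose the worst balanced initial queues as functions of the data, and take $b=n^2$. By Markov's inequality, $P(\mathcal G^c\,|\,\text{data})\le n^{-3}$ w.o.p. On $\mathcal G$ we have $\Delta\le Cn^{-2/3}$ and $\tau>n$, and the final queues are balanced. The claim follows from (3.4). □

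**PART II**

**Step 4.** Let $V$ be the union of the images under $G$ of a small ball $|s|\le\delta_2$. We use the theorem of Schwartz (1965); see Ghosal and van der Vaart (2017, Section 6.4). It states that if the prior charges every Kullback–Leibler neighborhood of the true density, then the posterior mass outside any weak neighborhood almost surely decreases exponentially. The condition holds here, because observed divergences are at most complete ones. By (H3),
$$\sum_n\pi_n(V^c)<\infty\quad\text{a.s.}\tag{3.5}$$

A draw from $\Pi_n$ is obtained by drawing $s$ from $\pi_n$ and then independent labels from $k_s$. If $s\in V$, a permutation in $G$ reduces us to $|s|\le\delta_2$. Write
$$S(x_i,z_i)=\{S(x_i,z_i)-\bar S(x_i,s)\}+\{\bar S(x_i,s)-\bar S(x_i,0)\}+\bar S(x_i,0).$$
W.o.p., the terminal sums of the first and third terms are $O(n^{2/3})$, by the inequalities of Hoeffding and Rosenthal. Those of the second are at most $C\delta_2n$. For small $\delta_2$ and any given queue order, we conclude that w.o.p.
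$$\Pi_n\{\text{no relabelling has all terminal sums of norm}\le\delta_1n/2\}\le\pi_n(V^c)+n^{-3}.\tag{3.6}$$

The Bayes rule commutes with $G$, and its redraws preserve $\Pi_n$. The distance between two $G$-invariant laws equals the distance between the laws of their orbits. When comparing runs started from invariant laws, we may therefore relabel their initial queues as we please.

Let $b_0\le b\le n_1^2$. Replacing $q_{n_1}$ by $\Pi_{n_1}$ changes each later $D_n$ by at most $D_{n_1}$. After this replacement, inserting $\ell(n_1)$ sweeps at size $n_1$ changes nothing. Apply Lemma 3.2(a), with $B$ started from $\Pi_n$, and use (3.6). We obtain
$$\sup_{n\ge n_1}D_n\le D_{n_1}+Cb^{-1/2}+\omega(n_1),\tag{3.7}$$
where $\omega(n_1)=Cn_1^{-1/6}+C\sup_{n\ge n_1}E\pi_n(V^c)$ tends to $0$.

For fixed $n$ and fixed data, one sweep has positive transition probabilities on the finite support of $\Pi_n$, and there are finitely many queue orders. So $D_n\to0$ when the number of sweeps at size $n$ tends to infinity, whatever happened before.

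Now choose $n_1\ge b^{1/2}$ with $\omega(n_1)\le b^{-1/2}$. Add enough sweeps at the sizes $n\le n_1$ to make $D_n\le b^{-1/2}$ there. Then (3.7) proves (ii). The case $b<b_0$ is absorbed in $C$.

**Step 5.** We prove (i). Let $n_0$ be large and $n_1=\lceil b^{1/2}\rceil$. Between $n_0$ and $n_1$, the budget may be too small for global mixing and too large for the union bound of Step 1. We use the invariance of $\Pi_n$ instead.

For $n_0<n\le n_1$, the $n$th arrival is followed by at least $\ell(n)^2$ sweeps. Compare a run that has law $\Pi_{n-1}$ before this arrival with one that has law $\Pi_n$ after it. By (3.6) and (2.3), both can be relabelled so as to be balanced, up to the exceptional probabilities in (3.6).

Apply Lemma 3.2(b) $\ell(n)$ times in succession. Each time, couple the runs maximally, and keep them together once they meet. From balanced queues, they fail to meet with probability at most $2^{-\ell(n)}+2\ell(n)n^{-3}$. Further redraws cannot increase the distance to $\Pi_n$. Thus, w.o.p. in $n$,
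$$\|q_n-\Pi_n\|\le\|q_{n-1}-\Pi_{n-1}\|+\pi_{n-1}(V^c)+\pi_n(V^c)+Cn^{-2}.$$
Summation gives
$$\max_{n_0\le n\le n_1}D_n\le D_{n_0}+E\min\Big\{1,\,2\sum_{n\ge n_0}\pi_n(V^c)\Big\}+C/n_0 .\tag{3.8}$$
As $b\to\infty$ with $n_0$ fixed, $\max_{n\le n_0}D_n\to0$ by Step 4. Combine (3.7) and (3.8), let $b\to\infty$, and then let $n_0\to\infty$ using (3.5). This proves (i).

**Step 6.** We prove (iii). Put $\lambda=1/\{8(1+b)\}$ and $n'=\lfloor(1+\lambda)n\rfloor$. For infinitely many $n$, at most $n/2$ operations separate $q_n$ from $q_{n'}$. Otherwise, iterating $n\mapsto n'$ would give $\limsup m/N_m\ge4(1+b)$.

For such an $n$, a nonrandom set $F$ of $\lfloor n/2\rfloor$ labels is left untouched. Its law is the same under $q_n$ and $q_{n'}$. Hence $D_n+D_{n'}$ is at least the expected distance between the marginals of $\Pi_n$ and $\Pi_{n'}$ on $F$.

Let $v$ be a unit vector with $Rv=rv$. Permute the labels in $F$ by the element of $G$ that minimizes $|\sum_FS(x_i,z_i)|$, and set
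$$W=|F|^{-1/2}\sum_{i\in F}v\cdot\{S(x_i,z_i)-\bar S(x_i,0)\}.$$
The model restricted to $|s|\le\delta_2$ is smooth, has nonsingular information, and has uniformly consistent tests by (H3). The Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1) therefore applies. The posterior conditioned on this ball is within $o_P(1)$ of the normal law with mean $\tilde s_n=J_{obs}^{-1}n^{-1}\sum_{i\le n}\bar S(x_i,0)$ and covariance $(nJ_{obs})^{-1}$.

Given $s=O(n^{-1/2})$, the central limit theorem makes $W$ asymptotically normal with mean $r(n/2)^{1/2}v\cdot s$ and variance $r$. So under $\Pi_n$ and $\Pi_{n'}$, $W$ is asymptotically normal with respective means
$$w=r(n/2)^{1/2}v\cdot\tilde s_n,\qquad w'=r(n/2)^{1/2}v\cdot\tilde s_{n'} .$$
Its limiting variance under $\Pi_n$ is $\sigma^2=r+r^2/\{2(1-r)\}$.

The probabilities of $\{W\le w'\}$ under the two laws thus differ by $|\Phi\{(w'-w)/\sigma\}-1/2|+o_P(1)$, where $\Phi$ is the standard normal distribution function. Finally, $w'-w$ is asymptotically centered normal with variance $r^2\lambda/\{2(1-r)(1+\lambda)\}$. The limit of the expected difference is therefore at least $c\lambda^{1/2}$. This completes the proof of Theorem 1. □

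## 4 The critical budget

### 4.1 Theorem 2

We now fix $b$ and study the estimator $\hat s_n$. Assume $r>0$, and define
$$\varphi_b(\gamma)=(1+b)\int_{b/(1+b)}^1u^{-\gamma}\,du .$$
Let $\gamma(b)$ be the unique positive root of
$$r\,\varphi_b(\gamma)=1 .$$
In particular, $\gamma(0)=1-r$. We have $\varphi_b(1/2)=2/\{1+\sqrt{b/(1+b)}\}$. Hence $\gamma(b)>1/2$ for all $b$ when $r<1/2$. When $r\ge1/2$, the difference $\gamma(b)-1/2$ has the sign of $b-b^*$, where
$$b^*=\frac{(2r-1)^2}{4r(1-r)} .\tag{4.1}$$

A small budget need not exclude other limits, so rates are stated on the event $\mathcal C=\{s_m\to s^*\}$.

**Theorem 2** *Suppose that (H1) and (H2) hold and that $r>0$. Use either rule.*

*(i) Every schedule with finite budget has $P(\mathcal C)>0$.*

*(ii) For the queue schedule with budget $b$, almost surely on $\mathcal C$,*
$$|\hat s_n-s^*|=O(n^{-\alpha})\quad\text{for every }\alpha<\min\{\gamma(b),1/2\}.$$

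*(iii) For the same schedule, if $\gamma(b)>1/2$, then conditionally on $\mathcal C$ the vector $n^{1/2}(\hat s_n-s^*)$ is asymptotically centered normal. In the coordinates where $J_c=I$, its covariance is the matrix function $V_b(R)$, where*
$$V_b(\lambda)=\frac1{2\pi}\int_{-\infty}^\infty\frac{(1-\lambda)(\frac14+\omega^2)^{-1}+\lambda(1+b)^{-1}|\varphi_b(\frac12+i\omega)|^2}{|1-\lambda\varphi_b(\frac12+i\omega)|^2}\,d\omega .\tag{4.2}$$

*(iv) If $\gamma(b)<1/2$, then every schedule with budget at most $b$ satisfies*
$$P\big(\mathcal C,\ |\hat s_n-s^*|\le n^{-\gamma}\big)\to0\quad\text{for every }\gamma>\gamma(b).$$

**Remark 4.1** Below $b^*$, the best exponent is exactly $\gamma(b)$, so every schedule has ARE zero. Above $b^*$, the queue has the positive ARE $1/\{(1-\lambda)V_b(\lambda)\}$ in the direction of each eigenvalue $\lambda$ of $R$. For $r=0.6$, $0.75$ and $0.9$, the critical budgets are $1/24$, $1/3$ and $16/9$. For $b=0$, (4.2) gives $V_0(\lambda)=1/(1-2\lambda)$, which is Silverman's formula. We do not determine the exact order at $b=b^*$.

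**Remark 4.2** By conditioning, (iv) extends to random schedules independent of the data and the draws. It does not cover schedules that inspect the data or the labels. It also concerns only the estimate computed from the completed sample. If no imputations are wanted, online EM with larger steps and averaging is efficient (Cappé and Moulines, 2009).

### 4.2 Proof of Theorem 2

Steps 1 and 2 prove (i)–(iii). Step 3 bounds the speed at which any schedule can forget a perturbation, and Step 4 deduces (iv). Constants may now depend on the schedule.

**Step 1.** For a sequence $y$ and $t\ge1$, put
$$(P_ty)_m=N_m^{-1}\sum_{j\in\mathcal J_m,\ j>t}y_{j-1},\qquad\xi_m=N_m^{-1}\sum_{j\in\mathcal J_m}S_j^* .$$
Let $t$ be a power of two and $\epsilon>0$. The following holds w.o.p. in $t$, for all $m\ge t$ and $\alpha\in[0,1/2]$. We have $|\xi_m|\le m^{\epsilon-1/2}$. Moreover, if $|s_j|\le\min(\delta,j^{-\alpha})$ for $t\le j<m$, then
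$$s_m=\xi_m+N_m^{-1}\sum_{j\in\mathcal J_m,\ j\le t}(S_j-S_j^*)+\big(P_tT(s)\big)_m+O\big(m^{\epsilon-(1+\alpha)/2}\big).\tag{4.3}$$
To see this, apply Lemma 2.3 to each interval $(2^k,2^{k+1}]\cap(t,m]$ with $2^k\ge m^{1/4}$. The remaining operations contribute $O(m^{1/4+\epsilon})$ to the sum, by (2.3). Then take a union bound over $m$. By the Borel–Cantelli lemma, the statement almost surely holds for all large $t$.

Modify the algorithm by drawing the first $t$ labels from $k_{s^*}$. The second term of (4.3) then vanishes. With $\alpha=0$ and $t$ large, induction gives $|s_m|\le\delta$ for all $m\ge t$, with probability at least $1/2$. On this event $\limsup|s_m|\le r_1\limsup|s_m|$, so $\mathcal C$ occurs. Both rules give positive probability to every label with $g_0(x,z)>0$. The modified law is therefore absolutely continuous with respect to the original one. This proves (i).

Next, for $0<\alpha<1$ put
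$$\chi(\alpha)=\limsup_m\,m^\alpha\big(P_t\,j^{-\alpha}\big)_m ,$$
which does not depend on $t$. For the queue, $\chi(\alpha)=\varphi_b(\alpha)$. For any schedule, $\chi(\alpha)\le(1+b)^\alpha/(1-\alpha)$, because $\mathcal J_m$ consists of $N_m$ distinct integers. Induction on $m$ gives the comparison principle
$$q\chi(\alpha)<1\ \text{ and }\ 0\le y_m\le q(P_ty)_m+O(m^{-\alpha})\quad\Longrightarrow\quad y_m=O(m^{-\alpha}).\tag{4.4}$$

On $\mathcal C$, (4.3) yields $|s_m|\le q(P_t|s|)_m+O(m^{\epsilon-1/2})$ for any $q>r$ and large $t$. With (4.4), this proves (ii). It also shows that, for any schedule with finite budget, there is an $\alpha\in(0,1/2)$ such that
$$|s_m|\le m^{-\alpha}\quad\text{for all large }m,\text{ a.s. on }\mathcal C.\tag{4.5}$$

**Step 2.** Consider the queue with $\gamma(b)>1/2$. By (ii) and (4.3), almost surely on $\mathcal C$,
$$s_m=\xi_m+R(P_1s)_m+O(m^{-2/3}).$$
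The recursion without remainder has the solution $y=\sum_{k\ge0}R^kP_1^k\xi$. By (4.4), with $\alpha$ slightly above $1/2$, we have $s_m-y_m=o(m^{-1/2})$.

Choose $q>r$ with $q\varphi_b(1/2)<1$. Since $\|\xi_m\|_2=O(m^{-1/2})$, (4.4) also gives $\sum_kq^k(P_1^k\|\xi\|_2)_m=O(m^{-1/2})$. The series for $m^{1/2}y_m$ can therefore be truncated in $L^2$, uniformly in $m$.

Write $S_j^*=\bar S(x_{I_j},0)+\eta_j$. The $\bar S(x_i,0)$ are i.i.d. with covariance $I-R$. Given the data, the $\eta_j$ are independent and centered. Their average conditional covariance tends to $R$ in probability, since each observation occurs $O(\log m)$ times among the first $m$ operations. Lyapunov's condition follows from (H1).

By the functional central limit theorem, $n^{1/2}\xi_{\lfloor(1+b)nu\rfloor}$ converges on compact subsets of $u>0$ to
$$\xi(u)=u^{-1}\big[(I-R)^{1/2}B_1(u)+R^{1/2}\{B_2((1+b)u)-B_2(bu)\}\big],$$
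where $B_1,B_2$ are independent standard Brownian motions. Fixing finitely many $x_i$ and $U_j$ does not alter this limit, so the convergence also holds conditionally on $\mathcal C$.

In the limit, $P_1$ becomes $(Pf)(u)=(1+b)\int_{b/(1+b)}^1f(uu')\,du'$. When $b=0$, small arguments are controlled by the bound on $\|\xi_m\|_2$. Hence $n^{1/2}\hat s_n$ converges to the normal vector $\sum_kR^k(P^k\xi)(1)$.

The components of $\xi$ along an orthonormal eigenbasis of $R$ are independent. For the eigenvalue $\lambda$, the process $u^{1/2}\xi(u)$ is stationary in $\log u$. Its spectral density is the numerator in (4.2) divided by $2\pi$. The operator $P$ multiplies $u^{-1/2-i\omega}$ by $\varphi_b(\frac12+i\omega)$. Summing the geometric series gives (4.2), which proves (iii).

**Step 3.** Consider any schedule with budget at most $b$. It suffices to treat $\gamma<1/2$. Fix $\gamma_1\in(\gamma(b),\gamma)$.

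**Lemma 4.1** *There are a power of two $L$ and a constant $c_0>0$ such that, for all large $t$, the solution of*
$$H_m=\mathbf 1\{m<Lt\}+r(P_tH)_m,\qquad m\ge t,$$
*satisfies $H_m\ge(t/m)^{\gamma_1}$ and $H_m\ge c_0(j/m)^{\gamma_1}H_j$ for $t\le j\le m$.*

*Proof.* Let $t'\ge t$ and $m\ge Lt'$. At least $N_m-t'$ elements of $\mathcal J_m$ exceed $t'$, and they are distinct integers not exceeding $m$. Therefore
$$\big(P_{t'}\,j^{-\gamma_1}\big)_m\ge N_m^{-1}\sum_{m-N_m+t'<j\le m}j^{-\gamma_1}\ge\{\varphi_b(\gamma_1)-o(1)\}\,m^{-\gamma_1},$$
where $o(1)\to0$ as $L,t\to\infty$. The second inequality uses $\liminf N_m/m\ge1/(1+b)$, and the fact that the average of $j^{-\gamma_1}$ over $(m-l,m]$ increases with $l$.

Since $r\varphi_b(\gamma_1)>1$, we can fix $L$ so that the right side is at least $m^{-\gamma_1}/r$ for large $t$. Induction on $m$ then gives
$$H_m\ge(t'/m)^{\gamma_1}\min_{t'\le i<Lt'}H_i\qquad(m\ge t').\tag{4.6}$$
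The choice $t'=t$ proves the first bound. Since $H\le1/(1-r)$, it also proves the second for $j<L^2t$.

For $i>Lt$, the inclusion $\mathcal J_i\subset\mathcal J_{i-1}\cup\{i\}$ gives $H_i\le(1+1/N_i)H_{i-1}$. If $j\ge L^2t$ and $t'=\lfloor j/L\rfloor$, it follows that $H_i\ge cH_j$ for $t'\le i\le j$. Now apply (4.6). □

**Step 4.** We compare runs whose laws are close but whose outcomes are far apart, in the manner of Chatterjee (2019).

Take $\alpha$ from (4.5), and put $\beta=\epsilon=\alpha/4$. Let $v$ be a unit vector with $Rv=rv$, and fix an integer $Q$. For $f\in\{iQ^{-2}t^{-1/2}:1\le i\le Q\}$, define run $f$ as follows. Operation $j$ uses $k_{s_{j-1}+fv}$ if $t<j\le Lt$ and $|s_{j-1}|\le\delta$. Otherwise it uses the original rule. All runs share the data and the $U_j$.

For data satisfying (2.3), Lemma 2.2 and (2.2) show that each modified operation contributes $O(\Lambda(x_{I_j})^2f^2+t^{-3/2})$ to the divergence from the original run. By Pinsker's inequality, the joint law of the data and run $f$ is within $C/Q+o(1)$ of the original one as $t\to\infty$. Here $C$ does not depend on $Q$.

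Define
$$\mathcal E_n=\{|s_j|\le j^{-\alpha}\text{ for all }j\ge t,\ \ |\hat s_n|\le n^{-\gamma}\}.$$
By the last part of Lemma 2.3, w.o.p. in $t$ all $Q$ runs satisfy (4.3), with the argument of $T$ shifted at the modified operations. We claim that on this event, for large $t$ and then large $n$, at most one run satisfies $\mathcal E_n$.

Suppose that runs $f$ and $f'$ both do. For $m\ge t$ put
$$\Gamma_m=\frac{s_m-s'_m}{f-f'}+v\,\mathbf 1\{m<Lt\}.$$
The first two terms of (4.3) are the same in both runs. Subtraction gives
$$\Gamma_m=v\,\mathbf 1\{m<Lt\}+\big(P_t(R_j\Gamma_j)\big)_m+O(t^{1/2}m^{-1/2-\beta}),$$
with matrices $R_j$ such that $\|R_j-R\|\le Cj^{-\alpha}$. The constants in this claim may depend on $Q$, but not on $t$.

Lemma 4.1 has three consequences:

* The remainder is $O(m^{-\beta}H_m)$, since $\gamma_1<1/2$.
* $\big(P_t(j^{-\alpha}H_j)\big)_m\le Cm^{-\alpha}H_m$, since $\alpha+\gamma_1<1$.
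* For a small constant $\eta>0$, the terms $H_j$ with $j>m/(1+\eta)$ contribute at most $H_m/2$ to $r(P_tH)_m$.

Let $t_k=(1+\eta)^kt$ and $\kappa_k=\max_{t\le m\le t_k}|\Gamma_m-vH_m|/H_m$. Then $\kappa_0=0$, and the three bounds give
$$\kappa_k\le\tfrac12(\kappa_{k-1}+\kappa_k)+Ct_k^{-\beta}(1+\kappa_k).$$
Thus $1+\kappa_k\le\prod_{i\le k}(1-2Ct_i^{-\beta})^{-1}\le3/2$ for all $k$, once $t$ is large. It follows that
$$|s_m-s_m'|\ge\tfrac12|f-f'|\,(t/m)^{\gamma_1}\qquad(m\ge Lt).$$
At the time $m=O(n)$ that defines $\hat s_n$, this exceeds $2n^{-\gamma}$ for large $n$. This contradiction proves the claim.

Averaging over the $Q$ runs, we find for the original run that
$$\limsup_nP(\mathcal E_n)\le(C+1)/Q+o(1)\qquad(t\to\infty).$$
By (4.5), the probability that $\mathcal C$ holds and the first condition in $\mathcal E_n$ fails tends to $0$ as $t\to\infty$. Letting $t\to\infty$ and then $Q\to\infty$ proves (iv). □

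## APPENDIX

**Proof of Lemma 2.1.** The statistic $S$ consists of the indicators of $K-1$ labels and, for unknown components, the products of the label indicators with the component sufficient statistics. So (2.1) and (H1) hold. For known components, (H2) and (H3) follow from linear independence, with $G$ trivial.

For normal components, suppose that
$$\sum_lA_l(u)\exp(u\cdot\mu_l+u\cdot\Sigma_lu/2)\equiv0,\tag{A.1}$$
where the $A_l$ are polynomials and the pairs $(\mu_l,\Sigma_l)$ are distinct. Along almost every ray, the exponents differ by nonconstant polynomials. One nonzero term would then dominate the others, so every $A_l$ vanishes.

A null direction $(\dot p,\dot\mu,\dot\Sigma)$ of $J_{obs}$ annihilates the derivative of the Laplace transform of $h_s$. This is (A.1) with $A_l(u)=\dot p_l+p_l(u\cdot\dot\mu_l+u\cdot\dot\Sigma_lu/2)$. The direction is therefore zero, which proves (H2).

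Now let a sequence of $K$-component mixtures converge weakly to $h_{s^*}$. Along a subsequence the weights converge. The components with positive limiting weight are tight, so we may assume that they converge to possibly degenerate normal laws. By (A.1) with constant $A_l$, the limits are the $K$ true components with their true weights. This proves (H3), with $G$ the full permutation group.

The Poisson case is the same, with the generating functions $\exp\{\lambda_l(u-1)\}$. □

**Proof of Lemma 2.2.** Only the Bayes rule needs a proof. Write $x=x_{I_m}$ and $s=s_{m-1}$. Drawing $z$ changes $s$ to $s+a_z/N$. Here $a_z-S(x,z)$ does not depend on $z$, and $|a_z|\le2\Lambda(x)$. The probability of $z$ is proportional to $g_0(x,z)M_N(s+a_z/N)$, where
$$M_N(u)=\int\exp[N\{\theta\cdot u-\psi(\theta)\}]\,\pi(d\theta)$$
and $\pi$ is the prior.

The exponent is strictly concave, with its maximum at the natural parameter $\theta(u)$. Laplace's method gives, uniformly for $|u|\le2\delta$,
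$$\log M_N(u)=N\psi^*(u)+c_N+\psi_1(u)+O(1/N),$$
where $\nabla\psi^*(u)=\theta(u)$ and $\psi_1$ is $C^1$. Hence
$$\log M_N(s+a_z/N)-\log M_N(s)=\theta(s)\cdot a_z+O(\Lambda(x)^2/N).$$
The error is $O(N^{-4/5})$, and normalizing over $z$ gives the result. □

**Proof of Lemma 2.3.** Let $\epsilon'$ be a small fraction of $\min(\epsilon,1)$. We may assume that $\Lambda(x_i)\le N^{\epsilon'}$ for $i\le LN$. It suffices to treat a fixed $\rho$, since $O(\log N)$ values cover the range up to a factor of two.

Condition on the data, and consider $(S_j-S_j^*)\mathbf 1\{|s_{j-1}|\le\rho\}$. This variable is $O(N^{\epsilon'})$. By Lemma 2.2 and (2.2), it is nonzero with conditional probability $O(N^{\epsilon'}\rho)$ given the past. When $|s_{j-1}|\le\rho$, its conditional mean is
$$\bar S(x_{I_j},s_{j-1})-\bar S(x_{I_j},0)+O(N^{\epsilon'-3/4}).$$
The conditional variances sum to $O(N^{1+3\epsilon'}\rho)$. By the martingale Bernstein inequality (Freedman, 1975), the centered sum over $\mathcal J$ is at most $N^{2\epsilon'}(N\rho)^{1/2}$ w.o.p. The errors in the means sum to $O(N^{1/4+\epsilon'})$, which is smaller.

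It remains to bound $\sum_{j\in\mathcal J}F_j(s_{j-1})$, where
$$F_j(s)=\bar S(x_{I_j},s)-\bar S(x_{I_j},0)-T(s).$$
These functions are i.i.d. and centered, and they vanish at $0$. For an interval $B\subset A$, put $F_B=\sum_{j\in B\cap\mathcal J}F_j$. Apply Rosenthal's inequality to $F_B'$ on a grid of mesh $N^{-2}$, and use the bound on second derivatives between grid points. W.o.p., every $F_B$ is then Lipschitz on $|s|\le2\delta$ with constant $N^{\epsilon'}|B|^{1/2}$. This event concerns the data alone.

Cut $A$ into $O(1/\rho)$ intervals of length at most $\lceil N\rho\rceil$. On one of them, say $[a,a']$, summation by parts gives
$$\sum_{j\in[a,a']\cap\mathcal J}F_j(s_{j-1})=F_{[a,a']}(s_{a-1})+\sum_{a<i\le a'}\big\{F_{[i,a']}(s_{i-1})-F_{[i,a']}(s_{i-2})\big\}.$$
We have $|s_{a-1}|\le\rho$ and $|s_{i-1}-s_{i-2}|=O(N^{\epsilon'-1})$. The right side is therefore $O(N^{2\epsilon'}(N\rho)^{1/2}\rho)$. Adding over the intervals proves (2.4).

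With a shift $f$, replace $s_{j-1}$ by $s_{j-1}+f$ in the arguments of $\bar S$, $T$ and $F_j$. These arguments remain $O(\rho)$ and have the same increments, so the proof is unchanged. □
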